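# A Dimension Count for Sparse Recovery and Its Application in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Li, Cichocki, Amari, Shishkin, Cao and Gu on the equivalence of the $l^0$ norm and $l^1$ norm solutions of an underdetermined system. Suppose that any $n$ columns of an $n\times m$ basis matrix are linearly independent. Suppose also that the support of the source vector has size $l<n$ and is independent of the matrix, and that either the support is uniformly distributed or the columns are exchangeable. We show that $l^1$ minimization fails with probability at most $(m-n)/\lfloor n/l\rfloor$. The proof uses only the triangle inequality, the dimension of the null space and linearity of expectation. The original statement leaves the random model and a sequence of auxiliary probabilities unspecified, and we supply both. Next, the bound is applied to source separation with an overestimated number of sources. Finally, an example shows that it is asymptotically sharp when $l\ge2$, $m>n$ and $l(m-n)=o(n)$.

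## 1 Introduction

A common way to separate more sources than there are sensors is to estimate the mixing matrix and then minimize the $l^1$ norm of the source vector. The main recoverability result of Li et al. [1, Theorem 3] supports the second step. It says that a sparse source is almost surely the sparsest solution, and that the $l^1$ solution equals it with probability tending to one when the sparsity and the excess of sources over sensors stay bounded. No proof is printed in [1]. A journal treatment is [2], and further probability estimates are given in [3].

The shortest earlier route to this limit known to us combines the coherence criterion of [4] with a concentration inequality and a union bound. It needs nearly orthogonal columns. For example, it fails for entries uniform on $[0,1]$, where the inner products of the normalized columns tend to $3/4$. Other routes use Gaussian width estimates [5], small-ball estimates [6], or, for random supports, conditions on the row-space projection [7]. Within their models these methods allow much less sparse sources than ours. A distribution-free bound can also be assembled from the null space property, Markov's inequality and the existence of $l^1$ Lewis weights [8]. The proof below needs none of these tools. It rests on one observation: *failures on disjoint supports of total size at most $n$ give linearly independent null vectors.*

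We consider the model

$$\mathbf x=\mathbf A\mathbf s_*, \tag{1}$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]\in R^{n\times m}$, the source vector $\mathbf s_*$ has support $S_*$ of size $l$, and $1\le l<n\le m$. In [1] the matrix and the nonzero entries are "selected randomly". We make this precise as follows.

**Assumption 1:**

(a) With probability one, the columns of $\mathbf A$ have unit 2-norm and any $n$ of them are linearly independent.

(b) $S_*$ is independent of $\mathbf A$. Either the law of $\mathbf A$ is invariant under column permutations, or $S_*$ is uniform among the $l$-element subsets of $\{1,\dots,m\}$.

(c) Given $\mathbf A$ and $S_*$, the nonzero entries of $\mathbf s_*$ have a joint density.

Condition (a) is the standing assumption on the basis in [1]. Conditions (a) and (b) hold, for any fixed support, if the columns are drawn independently from any one density on $R^n$ and then normalized. This includes the uniform entries used in the simulations of [1]. No centering or moment condition is imposed. Section 5 shows that the symmetry in (b) cannot simply be dropped.

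Section 2 treats uniqueness of the $l^1$ solution. Section 3 contains the whole proof of the main theorem and uses no other section or cited result. Section 4 applies it to source separation, Section 5 gives the example, and Section 6 concludes.

## 2 Uniqueness of the sparse representation

The two problems to be compared are

$$(P_0)\quad \min\|\mathbf s\|_0\ \text{ subject to }\mathbf{As}=\mathbf x,\qquad\qquad (P_1)\quad \min\|\mathbf s\|_1\ \text{ subject to }\mathbf{As}=\mathbf x.$$

For completeness we first prove Theorem 1 of [1], by the standard general position argument (see [9]).

**Theorem 1** *Let $n\ge2$. For almost every $\mathbf A$ and every $\mathbf x$, problem $(P_1)$ has exactly one solution, and this solution has at most $n$ nonzero entries. The measure may be Lebesgue measure or, for unit columns, the product of the surface measures.*

*Proof.* A proper affine subspace has measure zero, both in $R^n$ and on the unit sphere. Choosing the columns one at a time, we see that for almost every $\mathbf A$ any $n$ columns are linearly independent, and any $n+1$ columns, with arbitrary signs attached, are affinely independent. Solutions then exist by compactness.

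Suppose a solution $\mathbf s$ has nonzero entries, with signs $\sigma_i$, on a set $T$ of $n+1$ indices. Take a null vector $\mathbf h\ne\mathbf 0$ supported in $T$. For small $|\varepsilon|$ we have $\|\mathbf s+\varepsilon\mathbf h\|_1=\|\mathbf s\|_1+\varepsilon\sum_{i\in T}\sigma_ih_i$, so $\sum_{i\in T}\sigma_ih_i=0$. Then $\sum_{i\in T}(\sigma_ih_i)(\sigma_i\mathbf a_i)=\mathbf 0$ is an affine dependence, a contradiction.

The midpoint of two solutions is a solution. Its support is the union of their supports, since any cancellation would lower its norm. This union therefore has at most $n$ elements, and linear independence makes the two solutions equal. ∎

## 3 Equivalence of the $l^0$ norm and $l^1$ norm solutions

Say that $\mathbf s$ is *recovered* if it is the unique solution of $(P_1)$ with $\mathbf x=\mathbf{As}$. Call an index set *good* if every vector supported in it is recovered, and *bad* otherwise. The family of good sets is studied in [10].

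The next lemma is a diagonal dominance argument in the style of the Levy–Desplanques theorem [11].

**Lemma 1** *Suppose that any $n$ columns of $\mathbf A\in R^{n\times m}$ are linearly independent. If $S_1,\dots,S_q$ are pairwise disjoint bad sets whose union $U$ has at most $n$ elements, then $q\le m-n$.*

*Proof.* For each $k$ there are a vector $\mathbf s_k$ supported in $S_k$ and a vector $\mathbf t_k\neq\mathbf s_k$ with $\mathbf{At}_k=\mathbf{As}_k$ and $\|\mathbf t_k\|_1\le\|\mathbf s_k\|_1$. The columns indexed by $U$ are independent, so $\mathbf t_k$ has a nonzero entry outside $U$. Its restriction to $U$ therefore satisfies

$$\|\mathbf t_k|_U\|_1<\|\mathbf s_k\|_1. \tag{2}$$

Suppose that $\sum_k c_k(\mathbf s_k-\mathbf t_k)=\mathbf 0$. Restricting to $U$ and using the disjointness of the supports, we get

$$\sum_k|c_k|\,\|\mathbf s_k\|_1=\Big\|\sum_kc_k\mathbf s_k\Big\|_1=\Big\|\sum_kc_k\mathbf t_k|_U\Big\|_1\le\sum_k|c_k|\,\|\mathbf t_k|_U\|_1 .$$

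By (2), every $c_k$ is zero. Thus the $q$ vectors $\mathbf s_k-\mathbf t_k$ are linearly independent. They lie in $\ker\mathbf A$, which has dimension $m-n$. ∎

Let $\pi$ be a uniformly random permutation of $\{1,\dots,m\}$, independent of $\mathbf A$. Keeping the symbol used in [1], we define

$$P(1,k,n,m)=P\big(\{\pi(1),\dots,\pi(k)\}\text{ is good}\big),\qquad 1\le k\le n. \tag{3}$$

These probabilities depend only on the law of $\mathbf A$. We write $\mathbf s_{1*}$ for a solution of $(P_1)$. In $P(\mathbf s_{1*}=\mathbf s_*)$, a tie between several solutions counts as a failure.

**Theorem 2** *For the model (1) under Assumption 1, the following hold.*

*1. With probability one, $\mathbf s_*$ is the only solution of $\mathbf{As}=\mathbf x$ with fewer than $n$ nonzero entries. In particular, it is then the unique solution of $(P_0)$, and $\|\mathbf s_{1*}\|_0<n$ implies $\mathbf s_{1*}=\mathbf s_*$.*

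*2. The probabilities (3) satisfy $1=P(1,1,n,m)\ge P(1,2,n,m)\ge\dots\ge P(1,n,n,m)$, and*

$$P(\mathbf s_{1*}=\mathbf s_*)\ \ge\ P(1,l,n,m)\ \ge\ (P(1,l,n,m))^l .$$

*3. We have*

$$P(1,l,n,m)\ \ge\ 1-\frac{m-n}{\lfloor n/l\rfloor}. \tag{4}$$

*Hence $P(\mathbf s_{1*}=\mathbf s_*)\to1$ as $n\to\infty$ if $l\le l_0$ and $m-n\le n_0$ for fixed $l_0,n_0$, and more generally if $l(m-n)=o(n)$.*

*Proof.* 1. Condition on $\mathbf A$ and $S_*$. Let $T$ be an index set with $|T|<n$ that omits some $i\in S_*$. The vectors $\mathbf s\in R^{S_*}$ with $\mathbf{As}\in\operatorname{span}\{\mathbf a_j:j\in T\}$ form a subspace. It is proper, because by (a) it does not contain the coordinate vector $\mathbf e_i$. By (c), $\mathbf s_*$ almost surely avoids all of these finitely many subspaces. Any solution whose support $T$ has fewer than $n$ elements then has $T\supseteq S_*$. It equals $\mathbf s_*$ because the columns indexed by $T$ are independent.

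2. Subsets of good sets are good, which gives the monotonicity. Under either alternative in (b), $S_*$ is good with the same probability as a uniformly random $l$-element set. This gives the displayed bound.

It remains to check that every singleton $\{i\}$ is good. If $\mathbf{At}=c\,\mathbf a_i$ and $\|\mathbf t\|_1\le|c|$, then

$$\sum_j|t_j|\le|c|=|\mathbf a_i^T\mathbf{At}|\le\sum_j|t_j|\,|\mathbf a_i^T\mathbf a_j| .$$

Since $n\ge 2$, condition (a) gives $|\mathbf a_i^T\mathbf a_j|<1$ for $j\ne i$. So $t_j=0$ for $j\neq i$, and $\mathbf t=c\,\mathbf e_i$.

3. Put $r=\lfloor n/l\rfloor$, and cut $\pi(1),\dots,\pi(rl)$ into $r$ consecutive blocks of length $l$. Each block is bad with probability $1-P(1,l,n,m)$. By Lemma 1, almost surely at most $m-n$ blocks are bad. Taking the expectation of the number of bad blocks gives

$$r\,\big(1-P(1,l,n,m)\big)\le m-n,$$

which is (4). The limits follow from $r\ge n/(2l)$. ∎

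**Remarks 1:**

1. The definition of $P(1,l,n,m)$ is omitted in [1]. As printed, part 2 there asserts that probabilities with the stated properties exist, and (3) provides them. We have not consulted the full text of [2], and do not claim that (3) is the sequence its authors intended. Part 1 and the limit in part 3 do not depend on this choice.

2. The proof of part 1 is the usual measure-zero argument; compare Lemma 1 of [1], and [12]. Averaging over a random permutation is a standard device of extremal set theory, familiar from Katona's proof [13]. Our contribution is Lemma 1 and its use to obtain (4), which we have not seen elsewhere.

3. The unit length of the columns is used only to show that $P(1,1,n,m)=1$. Condition (c) is used only in part 1. In parts 2 and 3 the nonzero entries may therefore be chosen by an adversary who knows $\mathbf A$.

## 4 Blind source separation with an overestimated mixing matrix

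When the number of sources is unknown, the method of [1] estimates a matrix with $m'>m$ columns. The same count bounds the cost of the extra columns. For uniformly random supports it gives a quantitative counterpart of Theorem 4 of [1].

**Theorem 3** *Fix $\bar{\mathbf A}=[\mathbf A,\triangle\mathbf A]\in R^{n\times m'}$ with any $n$ columns linearly independent. Let $\mathbf x=\mathbf{As}_*$, where $S_*$ is uniform among the $l$-element subsets of $\{1,\dots,m\}$, and put $\bar{\mathbf s}=[\mathbf s_*^T,\mathbf 0^T]^T$. With probability at least $1-(m'-n)/\lfloor n/l\rfloor$, both of the following hold.*

*1. $\bar{\mathbf s}$ is the unique minimum $l^1$ norm solution of $\bar{\mathbf A}\mathbf s=\mathbf x$.*

*2. For every sequence $\bar{\mathbf A}_\nu\to\bar{\mathbf A}$, any minimum $l^1$ norm solutions of $\bar{\mathbf A}_\nu\mathbf s=\mathbf x$ converge to $\bar{\mathbf s}$.*

*Proof.* Take the same random blocks in $\{1,\dots,m\}$ as before, and apply Lemma 1 to $\bar{\mathbf A}$. At most $m'-n$ blocks are bad, so statement 1 holds with the stated probability.

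Assume statement 1. For large $\nu$, the first $n$ columns of $\bar{\mathbf A}_\nu$ form an invertible matrix with uniformly bounded inverse. Correcting the first $n$ entries of $\bar{\mathbf s}$ therefore gives vectors $\mathbf u_\nu\to\bar{\mathbf s}$ with $\bar{\mathbf A}_\nu\mathbf u_\nu=\mathbf x$. The minimizers have norm at most $\|\mathbf u_\nu\|_1$, so they are bounded. Each of their limit points solves $\bar{\mathbf A}\mathbf s=\mathbf x$ and has norm at most $\|\bar{\mathbf s}\|_1$, so it equals $\bar{\mathbf s}$. ∎

**Remark 2:** The matrix $\bar{\mathbf A}$ is fixed before the support is drawn. Theorem 3 makes no claim about the clustering step that estimates it.

## 5 An example with nearly parallel basis vectors

Let $2\le l<n$ and $d=m-n\ge1$. Choose linearly independent unit vectors $\mathbf a_1,\dots,\mathbf a_n$ so close together that $\rho=\|\mathbf a_1+\dots+\mathbf a_n\|_2>n-2$. For $j>n$ write $\mathbf a_j=\sum_{k\le n}c_{kj}\mathbf a_k$. The choice $c_{kj}=1/\rho$ gives unit vectors that satisfy

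$$c_{ij}>0,\qquad \sum_{k\le n,\ k\ne i}c_{kj}-c_{ij}<1\qquad(i\le n<j). \tag{5}$$

These conditions are open. After a small generic perturbation of the columns on the sphere, both (5) and Assumption 1(a) hold.

Suppose that $\mathbf s$ has entries of both signs, and that its support meets both $\{1,\dots,n\}$ and $\{n+1,\dots,m\}$. Then $s_is_j<0$ for some $i\le n<j$. Replacing $\mathbf s$ by $-\mathbf s$ if necessary, assume $s_i<0<s_j$. For the null vector $\mathbf h=\sum_{k\le n}c_{kj}\mathbf e_k-\mathbf e_j$ and small $\varepsilon>0$,

$$\|\mathbf s+\varepsilon\mathbf h\|_1-\|\mathbf s\|_1\le\varepsilon\Big(\sum_{k\le n,\ k\ne i}c_{kj}-c_{ij}-1\Big)<0 .$$

So $\mathbf s$ is not recovered. This has two consequences.

First, draw $\mathbf A$ from a density on the open set of unit-column matrices just described. Give $\mathbf s_*$ a fixed support meeting both index ranges, and entries of both signs. Recovery then fails with probability one for every $n$. Thus the limit in Theorem 2 needs some hypothesis, such as the symmetry in (b), beyond the existence of densities.

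Second, fix such an $\mathbf A$ satisfying (a), let $S_*$ be uniform, and draw the nonzero entries from a density concentrated on vectors with both signs. Assumption 1 holds, and the failure probability is at least

$$1-\frac{\binom nl+\binom dl}{\binom ml}\ \ge\ 1-\Big(1-\frac dm\Big)^l-\Big(\frac dm\Big)^l .$$

If $ld=o(n)$, this lower bound and the upper bound $d/\lfloor n/l\rfloor$ from Theorem 2 are both $(1+o(1))\,ld/n$.

## 6 Concluding remarks

Under Assumption 1, the high-probability equivalence of the $l^0$ norm and $l^1$ norm solutions comes down to a count. Among $\lfloor n/l\rfloor$ disjoint supports of size $l$ at most $m-n$ are bad, and by symmetry each is equally likely to be bad. This proves the recoverability theorem of [1], with the auxiliary probabilities defined by (3). It also gives an explicit rate and extends the limit to the range $l(m-n)=o(n)$. For $l\ge2$ and $m>n$ in this range, the example shows that a faster rate requires further information about the distributions.
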